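# For Gaussian Learning Curves, Optimal Stopping Saves at Most a Logarithmic Factor in Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) can decide how long to train a model in three ways. It can fix the number of epochs before the run (multi-fidelity BO), stop the run in response to its learning curve (optimal stopping), or pause and resume runs (freeze-thaw BO). This paper compares the expected numbers of epochs that these designs need to select a hyperparameter setting, when runs are independent and last at most $N$ epochs.

Suppose that the curves of each setting are Gaussian, with unknown mean and unknown covariance. We prove that *every* early-stopping policy can be simulated exactly by a policy that fixes each run length in advance, at $O(\log N)$ times the expected cost. The simulator needs no prior. Its computation is unrestricted, and it reproduces the observations and the recommendation but not the trained models. The factor $\log N$ is necessary. If the covariances are known, the sharp factor as $N\to\infty$ is $e$, even against freeze-thaw. In contrast, stopping can save a factor $\Theta(N)$ on non-Gaussian curves, and freeze-thaw can save a factor $\Omega(N/\log^2N)$ over stopping on Gaussian curves with unknown covariance.

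## 1. Introduction

Most of the cost of tuning a machine learning model is spent on training epochs, many of them under settings that turn out to be poor. Three families of methods try to avoid this waste. Multi-fidelity BO (Kandasamy et al., 2016; 2017) chooses a number of epochs together with each setting. Early-stopping methods (Domhan et al., 2015; Dai et al., 2019) watch the learning curve and abandon a run that looks unpromising. Freeze-thaw BO (Swersky et al., 2014) and Hyperband (Li et al., 2017) keep many runs alive and choose which one to advance.

Dai et al. (2019) combine BO with *Bayesian optimal stopping* (BO-BOS). They argue that it has an advantage over multi-fidelity BO because it can react to observations made during a run. Their analysis does not measure this advantage: regret is counted in BO iterations, and convergence is proved for parameters that eventually switch early stopping off. The question behind their work therefore remains. How many epochs can optimal stopping save over the best policy that commits to each run length in advance?

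The closest results that we know concern other comparisons. When runs are drawn from one known distribution and the goal is to reach a target, Streeter (2019) shows that repeating a single stopping rule is as good as any pause-and-resume policy, building on Luby et al. (1993). For independent arms, Guha & Munagala (2007) obtain a constant fraction of the optimal reward without revisiting an arm. Sabato & Hess (2016) study exact emulation of pool-based learners by stream-based learners under an unknown distribution. They show that, with the same number of labels, it can require an exponentially long stream. We borrow their notion of exact emulation. We know of no earlier general bound below the trivial factor $N$ for the question above.

This paper determines the answer for Gaussian curves, and shows where it ceases to hold. The table gives the largest possible ratios of optimal expected epoch counts, for large $N$.

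| Learning curves | Fixed-length / stopping | Stopping / freeze-thaw |
|---|---|---|
| Gaussian, known covariance | between $e-o(1)$ and $e$ | at most $e$ |
| Gaussian, unknown covariance | $\Theta(\log N)$ | between $\Omega(N/\log^2N)$ and $N$ |
| Arbitrary | between $N/4$ and $N$ | between $\Omega(N/\log^2N)$ and $N$ |

The main result is the upper bound $O(\log N)$. It holds for every stopping rule and for each Gaussian environment separately. It therefore holds under every prior on such environments, however strongly the settings are correlated.

The difficulty is that a stopping rule can continue only those runs whose beginning lies in an arbitrary event of small probability $p$. A fixed-length policy must buy about $1/p$ long runs before it sees one of them. We show that it can *construct* one from $O(\log(1/p))$ long runs. The constructed curve has exactly the right distribution, although so few runs are generally not enough to estimate the covariance.

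## 2. Background and Notations

### 2.1. Learning Curves and Policies

Let $\mathcal D$ be a finite set of hyperparameter settings and let $N\ge2$. An *environment* assigns to each $x\in\mathcal D$ a distribution $P_x$ on $\mathbb R^N$. A *run* at $x$ is an independent draw $Y\sim P_x$. Its coordinates are revealed in order, at a cost of one epoch each. A setting may be run more than once. We write $f(x,n)=\mathbb E[Y_n]$, and the aim is to maximize $f(\cdot,N)$.

A policy is a measurable, possibly randomized, rule for spending epochs and finally recommending a setting. We distinguish three classes.

- A **freeze-thaw** policy may at any time start a run or advance any unfinished run.
- A **stopping** policy may advance only the run that it started last. BO-BOS is of this kind.
- A **fixed-length** policy announces a length $n$ when it starts a run, pays $n$ epochs, and sees $Y_1,\dots,Y_n$. It may adapt freely between runs.

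Only epochs are charged. The *transcript* of a policy consists of its actions, its observations and its recommendation. Logarithms are natural.

### 2.2. Simulation and Optimal Epoch Counts

A policy $\pi'$ *simulates* $\pi$ *with overhead* $\rho$ on a class of environments if two conditions hold in every environment of the class in which $\pi$ has finite expected cost:

1. $\pi'$ outputs a transcript with exactly the distribution of the transcript of $\pi$.
2. The expected cost of $\pi'$ is at most $\rho$ times that of $\pi$.

The two recommendations then have the same distribution of simple regret.

For lower bounds, a *problem* consists of $\mathcal D$, a prior on environments, and an error level $\delta$. Let $\mathrm{OPT}_{\rm fix}$, $\mathrm{OPT}_{\rm stop}$ and $\mathrm{OPT}_{\rm thaw}$ be the infima of the expected cost over policies in the three classes that recommend a maximizer of $f(\cdot,N)$ with probability at least $1-\delta$. Both the cost and the probability are averaged over the prior. Since every run could be trained to the end,
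$$\mathrm{OPT}_{\rm thaw}\le \mathrm{OPT}_{\rm stop}\le \mathrm{OPT}_{\rm fix}\le N\cdot\mathrm{OPT}_{\rm thaw}.$$

## 3. Simulation Algorithm

**Assumption 1.** Each $P_x$ is a Gaussian distribution $\mathcal N(\mu_x,\Sigma_x)$, possibly singular.

Here $\Sigma_x$ describes the variation between runs at the same setting. It is not the kernel of a prior on $f$. The observation model analyzed by Dai et al. (2019) has $\Sigma_x=\sigma^2I$. The algorithm below knows neither $\mu_x$ nor $\Sigma_x$.

### 3.1. Algorithm Description

Let $\gamma$ be an unknown *centered* Gaussian distribution on $\mathbb R^d\times\mathbb R^{d'}$, from which we can draw independent samples. Call the first $d$ coordinates of a vector its *head*. Let $A\subseteq\mathbb R^d$ be a known Borel set of unknown probability $p=\gamma(A)>0$. We use $\gamma$ also for the distribution of the head, and write $y\in A$ when the head of $y$ lies in $A$.

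We are given a *witness* $z$, which is a head distributed as $\gamma(\cdot\mid A)$. We want a full vector distributed as $\gamma(\cdot\mid A)$. Its head need not equal $z$.

Let $\sigma_m$ be the uniform distribution on the unit sphere of $\mathbb R^m$. For a matrix $X$ whose $m$ rows are heads or full vectors, define
$$Z(X)=\sigma_m\{a: a^\top X\in A\}. \tag{1}$$
This depends only on the heads of the rows. Algorithm 1 uses two universal constants $m_0$ and $T$, which are fixed in Appendix A.3.

**Algorithm 1** Extending a conditioned Gaussian vector

*Sweep*$(A,z,m)$:

1. Stack $z$ and the heads of $m-1$ fresh samples as rows. Multiply on the left by a uniformly random orthogonal matrix, and call the result $X$.
2. For $j=1,\dots,m$:
   - Draw $V$ uniformly from $(0,Z(X))$.
   - Let $A_j=\{z': Z(X\text{ with row }j\text{ replaced by }z')>V\}$.
   - Replace row $j$ by the full vector *Extend*$(A_j,\text{row }j)$.
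3. Draw $a$ from $\sigma_m$ conditioned on $a^\top X\in A$, and return $a^\top X$.

*Extend*$(A,z)$:

1. Draw up to $T$ fresh samples, and return the first that lies in $A$.
2. If there is none, return *Sweep*$(A,z,m_0)$.

The rotation spreads the witness over $m$ rows. The point of the analysis is that, once $m$ is a sufficiently large multiple of $\log(1/p)$, a single row is typically no longer rare given the others. The rows can then be replaced one at a time, at constant expected cost each.

The variable $V$ is taken from slice sampling (Neal, 2003). Rotating a state together with auxiliary Gaussian draws is the idea of elliptical slice sampling (Murray et al., 2010). Reweighting by an unbiased estimate such as $Z$ is familiar from pseudo-marginal methods (Andrieu & Roberts, 2009).

### 3.2. Simulating an Early-Stopped Run

Fix a setting with curve distribution $\mathcal N(\mu,\Sigma)$. To remove the unknown mean, consider
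$$G=(g,G',G'')=(g,\ g\mu+\xi',\ \xi''),$$
where $g\sim\mathcal N(0,1)$ and $\xi',\xi''\sim\mathcal N(0,\Sigma)$ are independent. This is a centered Gaussian vector. Its *length-$n$ prefix* consists of $g$ and the first $n$ coordinates of $G'$ and $G''$.

A fixed-length policy can sample this prefix. It draws $g$, sets $r=\lceil g^2\rceil+1$, and chooses a unit vector $a\in\mathbb R^r$ with $\sum_ja_j=g$. It then makes $r+2$ runs $Y^1,\dots,Y^{r+2}$ of length $n$ and sets
$$G'=\sum_{j\le r}a_jY^j,\qquad G''=(Y^{r+1}-Y^{r+2})/\sqrt2 .$$
The expected cost is at most $5n$ epochs. Conversely, given any value of $g$ with $|g|\ge1$, the curve
$$\Phi(G)=G'/g+\sqrt{1-g^{-2}}\,G'' \tag{2}$$
has distribution $\mathcal N(\mu,\Sigma)$.

Let $\tau\in\{1,\dots,N\}$ be a stopping time of the curve, and let $n_b=\min(2^b,N)$. The event
$$B_b=\{|g|\ge1,\ \tau(\Phi(G))>n_b\}$$
is determined by the length-$n_b$ prefix of $G$.

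**Algorithm 2** Simulating one early-stopped run

1. Sample length-1 prefixes until one has $|g|\ge1$. Call it $G$.
2. For $b=0,1,\dots$:
   - If $\tau(\Phi(G))\le n_b$, return the first $\tau$ coordinates of $\Phi(G)$.
   - Otherwise set $G\leftarrow$ *Sweep*$(B_b,G,\lceil256\log N\rceil)$. In this call, heads are length-$n_b$ prefixes and full vectors are length-$n_{b+1}$ prefixes.

To simulate a stopping policy $\pi$, first fix its random seed. Given the simulated history, the next run of $\pi$ is specified by a setting and a stopping time. Produce that run with Algorithm 2 and append it to the history.

## 4. Theoretical Analysis

The first theorem bounds the cost of the sampler, independently of the dimensions and of the shape of $A$.

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Let $\gamma$ be a centered Gaussian distribution, let $p=\gamma(A)>0$, let $m\ge7$, and let $z$ be a witness. Then Sweep$(A,z,m)$ halts almost surely and returns a vector with distribution exactly $\gamma(\cdot\mid A)$. It draws at most $C_1mp^{-1/2}$ samples in expectation. If $m\ge128\log(1/p)$, it draws at most $C_1m$ samples in expectation.*

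The main result follows from it.

**Theorem 2.** *There is a universal constant $C$ such that every stopping policy is simulated by a single fixed-length policy, with overhead $C\log N$, on the class of all environments satisfying Assumption 1.*

Both theorems are proved in Appendix A. When the covariances are known, a much simpler construction applies, and it also handles pausing (Appendix B).

**Theorem 3.** *Fix $(\Sigma_x)_{x\in\mathcal D}$. Every freeze-thaw policy is simulated by a fixed-length policy, with overhead $e$, on the class of Gaussian environments with these covariances and arbitrary means.*

The next theorem shows that these bounds are sharp and that their hypotheses matter. It bounds all policies that solve a given problem, whether or not they work by simulation.

**Theorem 4.** *For all sufficiently large $N$ there are problems with the following properties.*

(a) *The environments are Gaussian, $\delta=1/4$, and $\mathrm{OPT}_{\rm fix}\ge\frac{\log N}{16}\,\mathrm{OPT}_{\rm stop}$.*

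(b) *All covariances are zero, $\delta=0$, and $\mathrm{OPT}_{\rm fix}\ge(e-o(1))\,\mathrm{OPT}_{\rm stop}$.*

(c) *The environments are not Gaussian, $\delta=1/4$, and $\mathrm{OPT}_{\rm fix}\ge\frac N4\,\mathrm{OPT}_{\rm stop}$.*

(d) *The environments are Gaussian, $\delta=1/4$, $\mathrm{OPT}_{\rm thaw}=O(N\log^2N)$, and $\mathrm{OPT}_{\rm stop}\ge N^2/4$.*

Theorem 3 applies directly to BO-BOS under independent Gaussian noise of known variance. For any kernel and any choice of stopping losses, some fixed-length policy attains the same distribution of regret with at most $e$ times the expected epochs. Short runs can still save a great deal compared with full runs. The theorem says that, up to the factor $e$, this saving is available without reacting during a run.

The theorems also transfer lower bounds. Any lower bound on the expected epochs of fixed-length policies on Gaussian curves holds for all stopping policies after division by $C\log N$. With known covariances, it holds for all freeze-thaw policies after division by $e$.

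## 5. Examples and Discussion

This section proves Theorem 4(a)–(c). Part (d) is proved in Appendix C. In each example below, $\mathcal D=\{0,1\}$, the curve of setting $0$ is identically zero, and $f(1,N)$ has a uniformly random sign $s$. Recommending the best setting amounts to finding $s$. If $\delta=1/4$, the transcript distributions under $s=1$ and $s=-1$ must therefore be at total variation distance at least $1/2$.

### 5.1. Unknown Covariance

Let $\beta=(\log N)^{-1/2}$. A run at setting $1$ has
$$Y_1=g,\qquad Y_N=s\beta(1+g)+g',$$
where $g,g'$ are independent standard normal variables. Its other coordinates are zero.

A stopping policy can discard runs after one epoch until it finds $g\ge1/\beta$. It then completes that run and reports the sign of $Y_N$. Its error is at most $\Pr(g'>1)<1/4$. For large $N$ we have $\Pr(g\ge1/\beta)\ge1/N$, so its expected cost is at most $2N$.

For a fixed-length policy, only full runs at setting $1$ depend on $s$. The Kullback–Leibler divergence between the two distributions of such a run is $2\beta^2\mathbb E(1+g)^2=4\beta^2$. By Pinsker's inequality, the transcript distributions must have divergence at least $1/2$ in each direction. By the chain rule, at least $1/(8\beta^2)$ full runs are needed in expectation under each sign. Hence $\mathrm{OPT}_{\rm fix}\ge N\log N/8$, which proves (a).

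### 5.2. Known Covariance

This example is the standard hard distribution for online bidding (Chrobak et al., 2008). The environment contains an integer $R\le N$, independent of $s$, with $\Pr(R\ge n)=1/n$ for $n=1,\dots,N$. Setting $1$ has the deterministic curve $Y_n=s\mathbb 1\{n\ge R\}$. Stopping at epoch $R$ costs $\mathbb ER\le1+\log N$.

Fix the seed of a fixed-length policy with zero error. Until it sees a nonzero value, its actions are deterministic. Let $0=b_0<b_1<\dots<b_k=N$ be its successive record run lengths at setting $1$. Its expected cost is at least
$$S=\sum_{i=1}^k\frac{b_i}{b_{i-1}+1}.$$
Each term is at least one, so $k\le S$. Using $y\ge e\log y$ and $b_{i-1}+1\ge i$,
$$S=\sum_i\frac{b_i+1}{b_{i-1}+1}-\sum_i\frac1{b_{i-1}+1}\ge e\log(N+1)-1-\log S .$$
Thus $S\ge(e-o(1))\log N$, which proves (b).

### 5.3. Non-Gaussian Curves

Let $Y_1$ be Bernoulli with mean $1/N$, let $Y_N=sY_1$, and let the other coordinates be zero. Completing the first run with $Y_1=1$ reveals $s$ at expected cost at most $2N$.

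For a fixed-length policy, the transcripts under the two signs can be coupled to agree until some full run has $Y_1=1$. This must happen with probability at least $1/2$, which requires $N/2$ full runs in expectation. Hence $\mathrm{OPT}_{\rm fix}\ge N^2/2$, which proves (c).

### 5.4. Scope of the Results

A simulated curve is a linear combination of real curves, and no trained model corresponds to it. The results therefore concern the choice of a setting. If the goal is instead to keep one lucky run, stopping can save a factor of order $N$ even with known covariance. For example, take $Y_1=\dots=Y_N\sim\mathcal N(0,1)$ and ask for a completed run in the top $1/N$ quantile. Stopping needs at most $2N$ epochs in expectation, whereas fixed lengths need $N^2$.

Theorem 2 is a statement about information. Our constant $C$ is very large, and we make no claim that $Z$ can be computed efficiently. The simulator of Theorem 3 needs only linear algebra. The problems in Theorem 4 are worst-case constructions with specially chosen priors, and the one in part (d) has a very large domain.

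## 6. Conclusion

For selecting hyperparameters from independent Gaussian learning curves, the ability to stop a run adaptively is worth a factor $\Theta(\log N)$ in expected epochs in the worst case. With known run-to-run covariance, it is worth at most $e$. Larger savings over the best fixed-length policy require something more, such as non-Gaussian curves, an interest in individual lucky runs, or pausing when the covariance is unknown. It remains open whether the logarithmic overhead can be attained by a computationally efficient simulator.

## A. Proof of Theorems 1 and 2

### A.1. Preliminaries

Write $\mathbb E_0$ for expectation when all rows are independent with distribution $\gamma$. We use three standard facts.

**Rotation invariance.** Under $\mathbb E_0$, the matrix $OX$ has the same distribution as $X$ for every orthogonal $O$. Hence $a^\top X\sim\gamma$ for every unit vector $a$, and $\mathbb E_0Z=p$ for any number of rows. Also $Z(OX)=Z(X)$.

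**Gaussian hypercontractivity** (Nelson, 1973). For unit vectors $a,b$ and measurable $\varphi\ge0$,
$$\mathbb E_0[\varphi(a^\top X)\varphi(b^\top X)]\le\|\varphi\|^2_{L^{1+|\langle a,b\rangle|}(\gamma)}.$$
In particular,
$$\mathbb E_0[\varphi(a^\top X)\varphi(b^\top X)]\le\Big(\int\varphi^{3/2}d\gamma\Big)^{4/3}\quad\text{if }|\langle a,b\rangle|\le\tfrac12. \tag{3}$$

**Spherical caps** (Ball, 1997). For independent $a,b\sim\sigma_k$,
$$\Pr\big(|\langle a,b\rangle|>\tfrac12\big)\le2e^{-k/8}. \tag{4}$$

Let $Q$ be the distribution of a pair $(X,V)$ with density
$$\mathbb 1\{0<V<Z(X)\}/p$$
with respect to $\gamma^m\times\text{Lebesgue}$. Write $X=(X',z)$, where $z$ is the last row, and define
$$u(\cdot)=Z(X',\cdot),\qquad \zeta=\int u\,d\gamma,\qquad q=\gamma\{u>V\}. \tag{5}$$
Note that $\mathbb E_0\zeta=p$ and that $q>0$ almost surely under $Q$. Throughout, $\eta=1/256$.

### A.2. Correctness of One Sweep

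**Lemma 1.** *Suppose that Sweep receives a witness, and that each of its calls to Extend has the correct output distribution when given a witness. Then Sweep returns a vector with distribution $\gamma(\cdot\mid A)$. For each $j$, row $j$ is a witness for $A_j$ conditionally on the other rows and $V$, and $\gamma(A_j)$ is distributed as $q$ under $Q$.*

*Proof.* The stacked matrix has density $\mathbb 1\{\text{first row}\in A\}/p$ with respect to $\gamma^m$. After the random rotation, its density is $Z(X)/p$.

Suppose that the density is $Z(X)/p$ before step $j$, where the first $j-1$ rows are full vectors and the rest are heads. After $V$ is drawn, the joint density is $\mathbb 1\{0<V<Z(X)\}/p$. Given $V$ and the other rows, row $j$ therefore has distribution $\gamma(\cdot\mid A_j)$. Since $Z$ is symmetric in the rows, $\gamma(A_j)$ is distributed as $q$. Replacing row $j$ by a full vector with distribution $\gamma(\cdot\mid A_j)$ gives the density $Z(X)/p$ again.

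At the end, $(a,X)$ has density $\mathbb 1\{a^\top X\in A\}/p$ with respect to $\sigma_m\times\gamma^m$. Under this product measure $a^\top X\sim\gamma$, so the output has distribution $\gamma(\cdot\mid A)$. $\square$

### A.3. Upper Bound on the Cost of Extend

We begin with a crude estimate that holds for every $p$.

**Lemma 2.** *We have $\mathbb E_Q\,q^{-\eta}\le2p^{-\eta}$ and $\mathbb E_Q\,q^{-\eta}\le2p^{-2\eta/3}+4e^{-\eta m/8}p^{-\eta}$.*

*Proof.* Let $\chi=\mathbb E_0Z^2/p^2$. Since $Z\le1$, we have $\chi\le1/p$. Now write $Z^2$ as an integral over pairs $a,b$. Apply (3) with $\varphi=\mathbb 1_A$ to the pairs with $|\langle a,b\rangle|\le1/2$, and (4) to the others. This gives
$$\chi\le p^{-2/3}+2e^{-m/8}/p.$$

Given $X'$ and $t>0$, let $v_t=\inf\{v\ge0:\gamma\{u>v\}<t\}$. By right continuity, $\gamma\{u>v_t\}\le t$. If $q<t$, then $Z(X)>V\ge v_t$. By Cauchy–Schwarz,
$$Q(q<t)\le p^{-1}\mathbb E_0[Z\,\mathbb 1\{Z>v_t\}]\le\sqrt{t\chi}.$$
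Integrating this tail gives $\mathbb E_Qq^{-\eta}\le\chi^\eta/(1-2\eta)\le2\chi^\eta$. Both claims follow. $\square$

Fix integers $m_0\ge7$ and $T$ such that
$$4m_0e^{-\eta m_0/8}\le\tfrac14,\qquad 2m_0T^{-\eta/3}\le\tfrac14 .$$

**Lemma 3.** *Given a witness, Extend halts almost surely and returns a vector with distribution $\gamma(\cdot\mid A)$. It draws at most $2(T+m_0)p^{-\eta}$ samples in expectation.*

*Proof.* First modify the procedure so that calls at recursion depth $K$ are answered by an ideal sampler. The rejection step is independent of the witness and is exact when it succeeds. Lemma 1 and induction from depth $K$ upward show that the modified procedure is exact.

Give a call with event $A'$ the weight $\gamma(A')^{-\eta}\ge1$. A call whose event has probability $p$ starts a sweep with probability
$$(1-p)^T\le\min\{1,(pT)^{-\eta/3}\}.$$
By Lemmas 1 and 2, the expected total weight of its children is at most
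$$m_0\big(2T^{-\eta/3}+4e^{-\eta m_0/8}\big)p^{-\eta}\le\tfrac12p^{-\eta}.$$
The expected number of calls at depth $j\le K$ is therefore at most $2^{-j}p^{-\eta}$. Each call draws at most $T+m_0$ samples, not counting those of its children.

Couple the original and modified procedures until the first call at depth $K$. They differ with probability at most $2^{-K}p^{-\eta}$. Letting $K\to\infty$ proves termination and exactness. The cost bound follows by monotone convergence. $\square$

### A.4. A Single Row Is Not Rare

We now show that $\mathbb E_Qq^{-\eta}$ is bounded by a constant once $m\ge128\log(1/p)$. The first step compares $Z$ on a sphere with $Z$ on a subsphere. Klartag & Regev (2010) study the sampling of small sets by random subspheres using hypercontractivity. Here we need only a second-moment estimate of Blaschke–Petkantschin type, which we prove directly.

**Lemma 4.** *Let $7\le m<n\le2m$ and $\theta=2(n-m)/n$. Let $\bar X$ have $n$ independent rows with distribution $\gamma$, and let $X$ consist of its first $m$ rows. Then, with $0/0=0$,*
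$$\mathbb E_0\big[Z(X)^2/Z(\bar X)\big]\le2p^{1-\theta}.$$

*Proof.* For $t>2$, define $c_t$ by
$$1/c_t=\int_{-1}^1(1-\rho^2)^{(t-3)/2}d\rho .$$
Then $c_t=\Gamma(t/2)/(\sqrt\pi\,\Gamma((t-1)/2))$ is increasing in $t$. Log-convexity of $\Gamma$ gives $t-2\le2\pi c_t^2\le t-1$. In particular, $c_n/c_{n/2}\le2$ for $n\ge7$.

Fix $\bar X$, let $F=\{a:a^\top\bar X\in A\}$, and let $W=\sigma_n(F)=Z(\bar X)$. We may replace $\bar X$ by $O\bar X$ for a uniformly random orthogonal $O$. This leaves $W$ unchanged and turns $Z(X)$ into the measure of $F$ within the unit sphere of a uniformly random $m$-dimensional subspace. Thus
$$\mathbb E_OZ(X)^2=\Pr(a\in F,\ b\in F),$$
where $a,b$ are independent uniform points of that subsphere.

The distribution of $(a,b)$ is rotation invariant, and $\rho=\langle a,b\rangle$ has density $c_m(1-\rho^2)^{(m-3)/2}$. The density of $(a,b)$ with respect to $\sigma_n\times\sigma_n$ is therefore
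$$(c_m/c_n)(1-\rho^2)^{-(n-m)/2}\le(1-\rho^2)^{-\theta n/4}.$$
For fixed $a$, Hölder's inequality gives
$$\int_F(1-\rho^2)^{-\theta n/4}d\sigma_n(b)\le W^{1-\theta}\Big(\int(1-\rho^2)^{-n/4}d\sigma_n(b)\Big)^\theta=W^{1-\theta}\Big(\frac{c_n}{c_{n/2}}\Big)^\theta .$$
Hence $\mathbb E_OZ(X)^2\le2W^{2-\theta}$. Divide by $W$, take expectations, and apply Jensen's inequality with $\mathbb E_0W=p$. $\square$

The next lemma is the main estimate. By Lemma 4, $u$ cannot concentrate its mass on a very small part of an auxiliary sphere. By (3), unusually large values of $u$ seldom occur in two well-separated directions of that sphere. Together these facts leave little mass for such values.

**Lemma 5.** *If $m\ge7$ and $p\ge e^{-m/128}$, then for every integer $k\ge0$,*
$$Q\big(u(z)>e^k\zeta\big)\le5e^{-k/64}.$$

*Proof.* The claim is trivial for $k\le1$. For $k>m$, the event implies $\zeta<e^{-k}$, because $u\le1$. Its probability is then at most
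$$p^{-1}\mathbb E_0[\zeta\,\mathbb 1\{\zeta<e^{-k}\}]\le e^{-k}/p\le e^{-k/2}.$$

Now let $2\le k\le m$. Let $\Xi$ consist of $k$ further independent rows with distribution $\gamma$, and put
$$W=Z(X',\Xi),\qquad u_a=u(a^\top\Xi),\qquad\lambda=e^{k/32},$$
where $a$ ranges over the unit sphere of $\mathbb R^k$. Since $a^\top\Xi\sim\gamma$ independently of $X'$,
$$p\,Q\big(u(z)>e^k\zeta\big)=\mathbb E_0\int u_a\mathbb 1\{u_a>e^k\zeta\}\,d\sigma_k(a). \tag{6}$$
We split this integral into three parts.

*The part where $u_a<W/\lambda$.* Since $\mathbb E_0W=p$, it contributes at most $pe^{-k/32}$.

*The part where $u_a>\lambda W$.* For fixed $a$, the matrix $(X',a^\top\Xi)$ consists of the first $m$ rows of a fixed orthogonal transformation of $(X',\Xi)$. Apply Lemma 4 with $n=m+k-1$, so that $\theta\le2k/m$. This gives $\mathbb E_0[u_a^2/W]\le2pe^{k/64}$. On this part $u_a\le u_a^2/(\lambda W)$, so it contributes at most $2pe^{-k/64}$.

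*The remaining part.* It contributes at most $\lambda\,\mathbb E_0[W\sigma_k(F)]$, where
$$F=\{a:\ u_a>e^k\zeta,\ u_a\ge W/\lambda\}.$$
We may assume $\zeta>0$, since otherwise $\sigma_k(F)=0$ almost surely. Define
$$\varphi=\sqrt{u/\zeta}\ \mathbb 1\{u>e^k\zeta\}.$$
This function is determined by $X'$. Because $\int(u/\zeta)\,d\gamma=1$, we have $\int\varphi^{3/2}d\gamma\le e^{-k/4}$. For $a,b\in F$,
$$W\le\lambda\sqrt{u_au_b}=\lambda\zeta\,\varphi(a^\top\Xi)\varphi(b^\top\Xi). \tag{7}$$

Write $\sigma_k(F)^2$ as an integral over pairs $a,b$. For pairs with $|\langle a,b\rangle|>1/2$, use (4). For the other pairs, use (7) and then (3) conditionally on $X'$. We obtain
$$\mathbb E_0[W\sigma_k(F)^2]\le2e^{-k/8}p+\lambda e^{-k/3}p\le3e^{-k/8}p.$$
By Cauchy–Schwarz and $\mathbb E_0W=p$,
$$\lambda\,\mathbb E_0[W\sigma_k(F)]\le\sqrt3\,\lambda e^{-k/16}p=\sqrt3\,e^{-k/32}p.$$
The three parts of (6) sum to at most $5pe^{-k/64}$. $\square$

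**Lemma 6.** *Under the hypotheses of Lemma 5, $\mathbb E_Qq^{-\eta}\le800$.*

*Proof.* By the definition of $Q$,
$$Q\big(q<e^{-2k},\,V\le e^k\zeta\big)=\frac1p\,\mathbb E_0\int_0^{e^k\zeta}\gamma\{u>v\}\,\mathbb 1\big\{\gamma\{u>v\}<e^{-2k}\big\}\,dv\le e^{-k}.$$
If $V>e^k\zeta$, then $u(z)>e^k\zeta$. Lemma 5 therefore gives $Q(q<e^{-2k})\le6e^{-k/64}$. Consequently
$$\mathbb E_Qq^{-\eta}\le1+6\sum_{k\ge0}e^{(k+1)/128}e^{-k/64}\le800.\qquad\square$$

### A.5. Putting Things Together

#### A.5.1. Proof of Theorem 1

Lemmas 1 and 3 give termination and exactness. They also bound the expected number of samples by
$$m+2m(T+m_0)\,\mathbb E_Qq^{-\eta}.$$
Lemma 2 bounds the last expectation by $2p^{-\eta}\le2p^{-1/2}$. When $m\ge128\log(1/p)$, Lemma 6 bounds it by $800$. We may take $C_1=1+1600(T+m_0)$. $\square$

#### A.5.2. Proof of Theorem 2

Consider one execution of Algorithm 2. Let $B_{-1}=\{|g|\ge1\}$ and $\kappa=\Pr(B_{-1})>0.3$. Let $s_b=\Pr(\tau>n_b)$ for a real run. By (2), the event $B_b$ has probability $p_b=\kappa s_b$.

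We claim that, conditionally on reaching stage $b$, the stored prefix has the distribution of the length-$n_b$ prefix of $G$ given $B_{b-1}$. This holds for $b=0$. If it holds at stage $b$ and the algorithm does not return, the stored prefix is a witness for $B_b$, because $B_b\subseteq B_{b-1}$. Theorem 1 then gives the claim at stage $b+1$.

It follows that the sweep at stage $b$ is performed with probability $s_b$. Summing over the stage at which the algorithm returns shows that its output has the distribution of $(Y_1,\dots,Y_\tau)$.

Let $m=\lceil256\log N\rceil$, and let $M_b$ be the expected number of samples drawn by the sweep at stage $b$, given that it is performed. If $p_b\ge N^{-2}$, then Theorem 1 gives $M_b\le C_1m$. Otherwise it gives $p_bM_b\le C_1m\sqrt{p_b}\le C_1m/N$. In both cases
$$s_bM_b\le C_1m\Big(s_b+\frac1{\kappa N}\Big).$$

The decision to draw a sample is made before that sample is generated. Each sample at stage $b$ therefore costs at most $5n_{b+1}$ epochs in conditional expectation. Summing over the stages with $n_b<N$, we have
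$$\sum_bn_{b+1}s_b\le\mathbb E\sum_b2^{b+1}\mathbb 1\{\tau>2^b\}\le4\,\mathbb E\tau,\qquad\sum_bn_{b+1}\le4N.$$
Including the initial step, the expected cost of Algorithm 2 is at most
$$5/\kappa+20C_1m\,(\mathbb E\tau+1/\kappa)\le C\log N\cdot\mathbb E\tau,$$
where we used $\tau\ge1$ and $N\ge2$.

Both the distributional statement and the cost bound hold conditionally on the simulated history and the seed of $\pi$. Induction over runs shows that the transcript has the correct distribution. Summing the conditional cost bounds over runs gives the overhead $C\log N$. $\square$

## B. Proof of Theorem 3

The proof combines Matheron's rule for Gaussian conditioning (see Wilson et al., 2021) with randomized online bidding (Chrobak et al., 2008).

Suppose that we hold a simulated prefix $y$ of length $n$ at setting $x$, and want to extend it to length $n'$. Make a fresh run of length $n'$ and split it as $(Y^{(1)},Y^{(2)})$ after epoch $n$. Let $\Sigma_{11}$ and $\Sigma_{21}$ be the corresponding blocks of $\Sigma_x$, and set $L=\Sigma_{21}\Sigma_{11}^{+}$, where $+$ denotes the pseudoinverse. The residual $Y^{(2)}-LY^{(1)}$ is independent of $Y^{(1)}$. Hence
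$$\big(y,\ Ly+Y^{(2)}-LY^{(1)}\big)$$
has the distribution of a real prefix of length $n'$, whatever the mean.

For each run that $\pi$ starts, draw an independent $\omega$ uniformly from $[0,1)$. Extend the simulated curve through the lengths $\min\{N,\lfloor e^{j+\omega}\rfloor\}$, $j=0,1,\dots$, making each extension only when $\pi$ asks for an epoch that is not yet stored. Reveal to $\pi$ only the epochs that it requests.

If all extensions were carried out, the simulated curve would have distribution $P_x$ for every value of $\omega$. The simulated curves are also independent of one another. The transcript thus has the correct distribution and is independent of all the offsets $\omega$.

Suppose that $\pi$ uses $R$ epochs of a given run. The last extension of that run has index $J=\min\{j:e^{j+\omega}\ge R\}$. Given $R$, the variable $J+\omega-\log R$ is uniform on $[0,1)$. The expected cost of the run is therefore at most
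$$\frac e{e-1}\,\mathbb E\big[e^{J+\omega}\mid R\big]=\frac e{e-1}(e-1)R=eR.$$
Summing over runs proves the theorem. $\square$

## C. Proof of Theorem 4(d)

In this problem, the information about which runs to continue can be obtained only by running other settings. A stopping policy loses its current run whenever it does so.

### C.1. The Problem

Let
$$H=\lfloor\log_2(N-1)\rfloor,\qquad n=2^H,\qquad r=\lceil100\log N\rceil,\qquad k=2^{H+1}r,$$
so that $rN\le k\le2rN$. We will choose $\Lambda$ large in terms of $N$, and then $\varepsilon$ small in terms of $N$ and $\Lambda$. Let $\mathcal G=\varepsilon\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$.

A *node* of level $\ell\in\{0,\dots,H\}$ is a matrix $u\in\mathcal G^{k\times2^\ell}$, with rows $u_i$. For $\ell\ge1$, its parent consists of the first half of its columns. The nodes of level $0$ have a common root as their parent.

Set $S(\text{root})=\{1,\dots,k\}$. For each node $u$, let $S(u)$ be a uniformly random half of the set of its parent, chosen with independent randomness. At level $\ell$ we have $|S(u)|=k/2^{\ell+1}$. Independently, draw $\beta_1,\dots,\beta_k\sim\mathcal N(0,I_n)$. These sets and vectors determine the environment, which has three kinds of settings. Unspecified coordinates of a curve are zero.

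- **Workers** $i\in\{1,\dots,k\}$. The first $n$ epochs of a run form a fresh vector $z\sim\mathcal N(0,I_n)$, and epoch $N$ equals $\langle\beta_i,z\rangle$.
- **Lookups** $u$, one for each node. The curve is deterministic. Its first epoch is a number encoding $S(u)$ and the sets of all ancestors of $u$.
- **Checks** $(u,w)$, with $u$ of level $H$ and $w\in\mathcal G^k$. The curve is deterministic. Epoch $N$ equals $1$ if the check is *valid*, meaning that
$$|u_{i1}|\ge1/\Lambda\quad\text{and}\quad|w_i-\langle\beta_i,u_i\rangle|\le\sqrt\varepsilon\qquad\text{for all }i\in S(u).$$

Every environment is Gaussian. If a valid check exists, the maximizers of $f(\cdot,N)$ are exactly the valid checks.

### C.2. Upper Bound for Freeze-Thaw

Start one run at every worker. For $\ell=0,\dots,H$, do the following. Advance the surviving runs to epoch $2^\ell$. Form a node $u$ by rounding all observed entries to $\mathcal G$ and setting the others to zero. Look up $u$, and retain the workers in $S(u)$.

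Finally, complete the $r$ surviving runs, round their last values to obtain the corresponding entries of $w$, and recommend $(u,w)$. The cost is at most
$$(H+1)(k+1)+rN=O(N\log^2N).$$
When all observations lie within the range of the grid, the error in $w_i$ is at most $\varepsilon(1+\|\beta_i\|_1)$. For large $\Lambda$ and small $\varepsilon$, the recommended check is therefore valid with probability at least $0.99$. In particular, a valid check exists with at least this probability.

### C.3. Lower Bound for Stopping

Consider a stopping policy that never uses more than $N^2$ epochs, and hence completes at most $N$ runs. Modify the experiment so that all checks return zero. The two experiments agree until a valid check is completed. It suffices to bound the probability that, in the modified experiment, one of the at most $N+1$ completed or recommended checks is valid.

Call a node *exposed* once it or one of its descendants has been looked up. At the end, also expose the nodes of these checks and their ancestors. Parents are exposed before their children. For large $N$, at most $N^3$ nodes are exposed.

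**Step 1: each check involves a worker with few completed runs.** When a node $u$ of level $\ell$ is exposed, *mark* at $u$ every worker with at least $2^{\ell-1}$ completed runs at that time. Marks are inherited by descendants. There are at most $N/2^{\ell-1}$ new marks. They form a fraction at most $2N/k\le2/r$ of the set of the parent.

Given the past, $S(u)$ is a uniformly random half of that set. By Hoeffding's (1963) inequality for sampling without replacement, this halving increases the marked fraction by more than $\sqrt{2\log N/|S(u)|}$ with probability at most $N^{-4}$. Along a path, these allowances sum to at most
$$\frac{\sqrt{2\log N/r}}{1-2^{-1/2}}<\frac12 .$$
In addition, at most $N/n\le2$ workers ever complete $n$ or more runs, and $2(H+2)/r<1/2$. With probability at least $1-1/N$, every exposed node $u$ of level $H$ therefore has a worker $i\in S(u)$ that is unmarked at $u$ and completes fewer than $n$ runs in total.

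**Step 2: later runs do not bring a row close to the observed span.** For a node $u$ of level $\ell$ and a worker $i$, consider the runs of $i$ completed by time $t$, truncated to their first $2^\ell$ epochs. Let $d_t(u,i)$ be the distance from $u_i$ to their linear span. Let $t(u)$ be the time at which $u$ is exposed.

We claim that, for $\Lambda$ large in terms of $N$ only, with probability at least $0.99$,
$$d_t(u,i)\ge d_{t(u)}(u,i)/\Lambda \tag{8}$$
for all exposed $u$, all $i$, and all $t\ge t(u)$ at which $i$ has fewer than $2^\ell$ completed runs.

The policy cannot resume a run after a lookup. Every run completed after $t(u)$ is therefore also started after $t(u)$, and its vector $z$ is independent of the past. Sample the next $N^2$ such vectors for worker $i$ in advance, and fix a subset of them that keeps the total number of vectors below $2^\ell$.

If $d_{t(u)}(u,i)=0$, there is nothing to prove. Otherwise, project onto the orthogonal complement of the old span. Adding the subset multiplies the distance by the distance from a unit vector to a uniformly random proper subspace of that complement. This factor is almost surely positive, and its distribution depends only on two dimensions, each at most $N$. A union bound over at most $N^3\cdot k\cdot2^{N^2}$ choices of node, worker and subset proves (8).

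**Step 3: the remaining uncertainty.** Suppose that the conclusions of Steps 1 and 2 hold. Let $(u,w)$ be one of the checks under consideration, let $u^0,\dots,u^H=u$ be the path to $u$, and let $i$ be the worker given by Step 1. If $|u_{i1}|<1/\Lambda$, the check is invalid, so assume otherwise.

Worker $i$ has no completed run at time $t(u^0)$, so $d_{t(u^0)}(u^0,i)\ge1/\Lambda$. At time $t(u^{\ell+1})$ it has fewer than $2^\ell$ completed runs. Deleting coordinates cannot increase a distance, so (8) gives
$$d_{t(u^{\ell+1})}(u^{\ell+1},i)\ge d_{t(u^{\ell+1})}(u^\ell,i)\ge d_{t(u^\ell)}(u^\ell,i)/\Lambda .$$
One more application of (8) shows that, at the end, $u_i$ is at distance at least $\Lambda^{-H-2}$ from the span $E_i$ of the vectors $z$ of all completed runs of $i$.

Condition on the transcript of the modified experiment and on all the sets $S$. These determine $E_i$. The vector $\beta_i$ is then Gaussian, with covariance equal to the projection onto $E_i^\perp$. Thus $\langle\beta_i,u_i\rangle$ has conditional standard deviation at least $\Lambda^{-H-2}$, and the check is valid with conditional probability at most $\sqrt\varepsilon\,\Lambda^{H+2}$. Choose $\varepsilon$ so that $(N+1)\sqrt\varepsilon\,\Lambda^{H+2}\le0.01$.

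Adding the probability that no valid check exists, the policy succeeds with probability at most $0.03+1/N<1/2$. Now suppose that some stopping policy had error at most $1/4$ and expected cost at most $N^2/4$. By Markov's inequality, it would still succeed with probability at least $1/2$ when cut off at $N^2$ epochs. This is a contradiction, so $\mathrm{OPT}_{\rm stop}\ge N^2/4$. $\square$
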